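# Global asymptotic stabilization under an unknown delay cannot always be made uniform by Lipschitz feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar polynomial plant with one input and one constant state delay is given for which nonuniform stability cannot be avoided by design. If the delay is known, the plant can be globally exponentially stabilized. If it is unknown, one memoryless feedback still achieves global asymptotic stability for every delay. However, under any controller that is Lipschitz on bounded sets, even a dynamic and time-varying one with memory, reachability sets are bounded for *at most countably many* delays. This is sharp: every bounded countable set is the exact set of delays for which some controller achieves uniform global asymptotic stability. The obstruction applies to every control-affine plant with one delay for which an associated differential inclusion has a finite escape time. For scalar plants, it is the only obstruction to bounded reachability sets.

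## 1 Introduction

For time-invariant finite-dimensional systems, forward completeness implies bounded reachability sets (Lin et al., 1996), and global asymptotic stability is uniform. Mancilla-Aguilar and Haimovich (2023) showed that both implications fail for time-delay systems. Chaillet et al. (2024) modified their example so that uniform global attractivity fails as well. The implications can be recovered on Hölder or Sobolev state spaces under a forward completeness assumption (Karafyllis et al., 2022) and, for discrete delays, on $L^\infty\times\mathbb R^n$ (Brivadis et al., 2024).

These counterexamples have no control input. They leave open whether nonuniformity can be forced on a designer who has enough control authority to remove it for each given delay. For linear plants with an uncertain delay in the loop, richer controllers do help. Time-invariant linear control of an exponentially unstable plant has a limited delay margin (Middleton and Miller, 2007), but periodic control tolerates any prescribed range of delays (Miller and Davison, 2005). Nonlinear designs are available through control Lyapunov–Razumikhin functions (Jankovic, 2001), and also for unknown control directions (Pongvuthithum et al., 2018).

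In this note, a plant is constructed that is exponentially stabilizable for each known delay, whose achievable delay margin is infinite for global asymptotic stability and zero for the uniform property. The lower bound covers all controllers that are Lipschitz on bounded sets, including those that read the whole initial history and try to identify the delay. Such controllers are outside the scope of the characterization of bounded reachability sets by Mancilla-Aguilar and Haimovich (2023), which concerns finitely many discrete delays.

Several ideas are borrowed. The use of continuity of the delayed state to exclude finite escape is due to Mancilla-Aguilar and Haimovich (2023). Trying control directions in turn goes back to Nussbaum (1983) and Mårtensson (1985), and phases depending on both time and a Lyapunov function appear in Scheinker and Krstić (2014). The lower bound combines classical chattering with the near orthogonality of shifted chirps used in radar (Klauder et al., 1960). Its comparison of many systems with one reference run resembles the hybrid argument of Bennett et al. (1997).

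## 2 Basic Definitions and Assumptions

### 2.1 Notation

The Euclidean norm of a vector or matrix is $|\cdot|$, and the supremum norm of a function is $\|\cdot\|$. The convex hull is denoted by $\operatorname{co}$, and $\operatorname{sat}_a$ is the projection of $\mathbb R$ onto $[-a,a]$. Given $h\ge0$, the segment $x_t$ is defined by $x_t(s)=x(t+s)$ for $s\in[-h,0]$. Countable sets may be finite or empty.

### 2.2 Plants and Controllers

Consider plants with a constant delay $\tau>0$,
$$\dot x(t)=F(x(t),x(t-\tau),u(t)),\qquad F(x,v,u)=f(x,v)+G(x,v)u,\tag{1}$$
where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Throughout, $v(t)=x(t-\tau)$. A *controller* is a system
$$\dot z(t)=\gamma(t,x_t,z_t),\qquad u(t)=\kappa(t,x_t,z_t),\tag{2}$$
with any finite memory length $h$ and any finite dimension of $z$. It is *static* if $z$ is absent, and *memoryless* if in addition $h=0$.

**Assumption 1.** The functions $f$ and $G$ are locally Lipschitz. The functionals $\gamma$ and $\kappa$ are continuous, and Lipschitz on bounded sets of $(x_t,z_t)$, uniformly for bounded $t$.

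This assumption is in force except in Remark 13. For a fixed controller, $\Sigma_\tau$ denotes the closed loop (1)–(2), with continuous initial conditions on $[-\max\{h,\tau\},0]$. Its maximal solutions are unique and continuously differentiable for $t\ge0$. They can cease to exist only by becoming unbounded (Hale and Verduyn Lunel, 1993).

**Definition 2.** Let $X=(x,z)$ be the solution with initial condition $X_0$. System $\Sigma_\tau$ is

- *forward complete* (FC) if all solutions exist for all $t\ge0$;
- *robustly forward complete* (RFC) if it is FC and $\sup\{|X(t)|:\|X_0\|\le R,\ 0\le t\le T\}<\infty$ for all $R,T$;
- *globally asymptotically stable* (GAS) if zero is Lyapunov stable and all solutions converge to it;
- *exponentially stable* (ES) if, for some $c,p>0$, $|X(t)|\le ce^{-pt}\|X_0\|$ whenever $\|X_0\|$ is small enough;
- *uniformly globally attractive* (UGA) if $X(t)\to0$ uniformly on bounded sets of initial conditions;
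- *uniformly globally asymptotically stable* (UGAS) if $|X(t)|\le\beta(\|X_0\|,t)$ for some $\beta\in\mathcal{KL}$.

For time-invariant systems whose right-hand side is Lipschitz on bounded sets and vanishes at zero, UGAS is equivalent to GAS together with RFC (Karafyllis et al., 2022, Theorem 1).

## 3 Unavoidable Nonuniformity

### 3.1 Example, Main Results and Rationale

Consider the scalar plant
$$\dot x=-x-(v^4-3v^2+1)x^3+vu,\qquad v(t)=x(t-\tau).\tag{3}$$

**Theorem 3.** *Plant (3) has the following properties.*

a) *For each $\tau$, the feedback $u(t)=-3x(t-\tau)x(t)^3$ gives $|x(t)|\le e^{-t}|x(0)|$.*

b) *The memoryless feedback*
$$u=-2|x|^3\cos\big(\max\{|x|-2,0\}\big)\tag{4}$$
*makes $\Sigma_\tau$ FC, ES and UGA, hence GAS, for every $\tau>0$.*

c) *For every controller, the set of delays for which $\Sigma_\tau$ is RFC is countable. The same is therefore true of UGAS.*

d) *For every countable $D\subset(0,h]$, some static time-invariant controller makes $\Sigma_\tau$ GAS for every $\tau>0$, and UGAS if and only if $\tau\in D$.*

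For instance, stability can be uniform exactly for the rational delays in $(0,1]$, but never for all the irrational ones. With one more state, the slow convergence found by Chaillet et al. (2024) also becomes unavoidable for static controllers.

**Corollary 4.** *Append the equation $\dot\zeta=-\zeta+x^2$ to (3). Feedback (4) makes this plant GAS for every delay, but no static controller makes it UGA for uncountably many delays.*

**Proof of a) and rationale of b)–d).** The feedback in a) yields $\dot x=-x-(1+v^4)x^3$, which proves that item.

Item b). Feedback (4) alternates its sign as $|x|$ grows. Near a supposed escape time, the continuous coefficient $v$ is either small, so that the drift is stable, or of constant sign, so that the feedback eventually stops the growth.

Item c). If the initial history switches rapidly between $1$ and $-1$, the drift is close to $-x+x^3$. The input then acts only through its correlation with $v$. The history can be chosen so that the signals $v$ for different delays are almost orthogonal, and one bounded input cannot be correlated with many of them. For most delays, the plant therefore barely responds and the controller learns almost nothing.

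Item d). A controller can still try countably many delays, each at its own levels of $|x|$.

Item b) is proved in Section 3.2, and Section 3.3 gives a counterpart for other plants. The remaining assertions are proved in Section 4.

### 3.2 Stability and Attractivity

Item b) is a special case of the following lemma.

**Lemma 5.** *Let $N:C([-h,0],\mathbb R)\to[-2,2]$ be Lipschitz on bounded sets, with $N(\phi)=2$ when $|\phi(0)|\le2$. Suppose that, for each $c\in\{-2,2\}$, there are arbitrarily large $b$ such that $N(\phi)=c$ whenever $|\phi(0)|=b$. Then $u=-|x(t)|^3N(x_t)$ makes (3) FC, ES and UGA for every $\tau>0$.*

**Proof.** Along a solution, $|\dot x|$ is at most a locally bounded multiple of $|x|$. Hence $x$ either vanishes for all $t\ge0$ or never vanishes. Consider the second case and put $y=v\operatorname{sgn}x$. Then
$$\frac{d}{dt}|x|=-|x|-q|x|^3,\qquad q=y^4-3y^2+1+Ny.\tag{5}$$
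With $s=|y|$, the bound $|N|\le2$ gives
$$s\le1/4\ \Rightarrow\ q\ge1-3/16-1/2>0,\tag{6}$$
$$s\ge2\ \Rightarrow\ q\ge1+s(s+1)^2(s-2)\ge1,\tag{7}$$
$$Ny=2s\ \Rightarrow\ q=1+s(s-1)^2(s+2)\ge1.\tag{8}$$
Call $b>0$ a *barrier* on a time interval if $q\ge0$ whenever $|x|=b$ in that interval. By (5), $|x|$ cannot cross a barrier upwards.

Suppose that the maximal existence time $T$ is finite. Since $v$ is continuous on $[0,T]$, $y$ has a limit at $T$. If the limit is zero, then $|x|$ decreases near $T$ by (6). Otherwise $y$ has constant sign near $T$, and (8) provides arbitrarily large barriers. In both cases $x$ is bounded, a contradiction. This proves FC.

If the initial condition has norm at most $1/4$, apply (5) and (6) on successive intervals of length $\tau$. This gives $|x(t)|\le e^{-t}|x(0)|$, and hence ES.

For $t\ge\tau$ we have $y>0$, so (8) gives $q\ge1$ whenever $|x|\le2$. In particular, $2$ is a barrier on $[\tau,\infty)$. If $t\ge2\tau$ and $|x(t)|>2$, it follows that $|x(t-\tau)|>2$, and (7) gives $q\ge1$ again. Thus $q\ge1$ for all $t\ge2\tau$. Integrating (5),
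$$|x(t)|\le\big(e^{2(t-2\tau)}-1\big)^{-1/2},\qquad t>2\tau,$$
for every initial condition. This proves UGA. ∎

### 3.3 Delay-independent Stabilization of Other Plants

If periodic feedback is allowed, GAS for all delays can be achieved much more generally.

**Assumption 6.** We have $f(0,0)=0$, and there are constants $\alpha>0$, $c>1$ and a positive definite proper $C^1$ function $V$ with the following property. Every point of $\mathbb R^n$ has an open neighborhood $O$ for which some locally Lipschitz $k$, with $k(0)=0$, satisfies
$$\nabla V(x)F(x,v,k(x))\le-\alpha V(x)\quad\text{whenever }v\in O,\ V(v)\le cV(x).$$

The feedback $k$ may change with $O$. The next result shows that the controller need not know which one applies.

**Theorem 7.** *Under Assumption 6, there is a locally Lipschitz feedback $u=k(t,x(t))$, of period one in $t$, that makes (1) GAS for every $\tau>0$.*

**Proof.** After raising $V$ to a large power, we may take $\alpha=2$ and $c=e^2$. Write $w=\log V(x)$ and $Q_i=\{V\le e^{i+1}\}$ for $i\in\mathbb Z$.

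*Construction.* Choose a countable cover $O_1,O_2,\dots$ as in Assumption 6, with $0\in O_1$ and corresponding feedbacks $k_j$. Let $J_i$ be the least integer such that $O_1,\dots,O_{J_i}$ cover $Q_i$. It is nondecreasing and equals $1$ for all sufficiently negative $i$.

Choose $\eta_i>0$ such that every subset of $Q_i$ of diameter at most $\eta_i$ lies in some $O_j$ with $j\le J_i$. Let $L_i\ge1$ bound $|F(x,v,k_j(x))|$ for $x,v\in Q_i$ and $j\le J_{i+2}$. Put $\delta_i=\min\{1/8,\eta_i/(2L_i)\}$.

Assign distinct positive integers $p=p(i,j)$ with $2^{1-p}\le\delta_i$ to the pairs $(i,j)$ with $j\le J_i$. The sets
$$\Gamma_{ij}=\{(t,w):|w-i|\le1,\ w+t\in2^{-p}(2\mathbb Z+1)\}$$
form a locally finite family of disjoint compact subsets of $(\mathbb R/\mathbb Z)\times\mathbb R$. Take smooth functions $0\le\chi_{ij}\le1$, equal to $1$ on $\Gamma_{ij}$, with disjoint supports contained in $\{|w-i|<2\}$. Define
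$$k(t,x)=k_1(x)+\sum_{i,j}\chi_{ij}(t,\log V(x))\big(k_j(x)-k_1(x)\big),\qquad k(t,0)=0.$$
This equals $k_1$ near the origin and is locally Lipschitz. On $Q_i$, it is a convex combination of the $k_j$ with $j\le J_{i+2}$. Moreover:

(∗) *On a time interval where $|w-i|\le1$ and $v\in O_j\cap Q_i$ for one $j\le J_i$, the quantity $w+t$ increases by at most $\delta_i$.*

Indeed, $V(v)\le e^2V(x)$ on such an interval. Hence the derivative of $w+t$ is at most $-1$ whenever $(t,w)\in\Gamma_{ij}$.

*Forward completeness.* Near a finite escape time, $v$ converges and so stays in a bounded part of one $O_j$. For all large $i$, (∗) then prevents $w$ from passing from $i-1$ to $i+1$. Thus escape is impossible.

*Stability.* Suppose that $t_0\ge\tau$ and $w\le W$ on $[t_0-2\tau,t_0]$. Choose $i$ with $|W-i|\le1/2$. As long as $w\le W+1/2$, the solution is $L_i$-Lipschitz from time $t_0-\tau$ on. Hence, from $t_0$ on, $v$ is $L_i$-Lipschitz with values in $Q_i$.

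During this period, let $[t_1,t_2]$ be an interval with $t_1\ge t_0$ on which $|w-W|\le1/2$. Split it into at most $1+(t_2-t_1)L_i/\eta_i$ pieces of length at most $\eta_i/L_i$. Applying (∗) to each piece gives
$$w(t_2)\le w(t_1)+\tfrac18-\tfrac12(t_2-t_1).$$
Take for $t_1$ the last time in $[t_0,t]$ at which $w\le W-1/2$, or $t_0$ if there is none. Then
$$w(t)\le\max\{W-\tfrac12,\ W-\tfrac12(t-t_0)\}+\tfrac18.$$
So $w$ never reaches $W+1/2$, and the estimate holds for all $t\ge t_0$. In particular, $w\le W+1/8$ after $t_0$, and $w\le W-3/8$ after $t_0+1$.

Iterating the second bound gives $x(t)\to0$. The first, with $t_0=\tau$ and continuous dependence on $[0,\tau]$, gives Lyapunov stability. The argument is the same for any initial time. ∎

## 4 Characterization of RFC under an Unknown Delay

For $r>0$, associate with (1) the nondelayed inclusion
$$(\dot{\bar x},0)\in\mathcal K_r(\bar x):=\operatorname{co}\{(f(\bar x,v),G(\bar x,v)):|v|\le r\}.\tag{9}$$
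It describes the motions produced by oscillations of $v$ under which the input matrix averages to zero. We say that (9) *escapes* if, for some $r$, it has an unbounded locally absolutely continuous solution on a bounded interval $[0,T^*)$.

**Theorem 8.** *If (9) escapes, then for every controller the set of delays for which $\Sigma_\tau$ is RFC is countable.*

**Corollary 9.** *Consider $\dot x=f(x)+G(x(t-\tau))u$, where $f(0)=0$ and $\dot x=f(x)$ is not FC. Suppose that $G(v)$ has rank $n$ for all $v$ and that $0\in\operatorname{co}G(\mathbb R^n)$. Then one periodic memoryless feedback achieves GAS for all delays, but no controller achieves RFC for uncountably many.*

**Proof.** For large $r$, every solution of $\dot x=f(x)$ solves (9), so Theorem 8 applies. Choose a smooth $\mu\ge0$ with $|f(x)|\le\mu(|x|)|x|$. Given $v^*$, let $G^+$ be a right inverse of $G(v^*)$. Assumption 6 holds with $V=|x|^2$, $\alpha=2$,
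$$O=\{v:|G(v)G^+-I|<1/2\},\qquad k(x)=-2(1+\mu(|x|))G^+x.$$
Theorem 7 therefore applies as well. ∎

An instance is $\dot x=x^2+u_1\cos x(t-\tau)+u_2\sin x(t-\tau)$, which feedback turns into $\dot x=-x$ when $\tau$ is known.

### 4.1 Proof of Theorem 8

**Lemma 10.** *Let $H(t,\theta_1,\theta_2)$ be continuous on $[0,T]\times\mathbb R^2$ and $2\pi$-periodic in $\theta_1,\theta_2$, with mean $\bar H(t)$ over these variables. If $\sigma\ne\tau$, then*
$$\int_a^bH\big(t,\lambda(t-\sigma)^2,\lambda(t-\tau)^2\big)\,dt\longrightarrow\int_a^b\bar H(t)\,dt$$
*as $\lambda\to\infty$, uniformly for $0\le a\le b\le T$.*

**Proof.** By the Stone–Weierstrass theorem, it suffices to treat $H=c(t)e^{\mathrm i(p\theta_1+q\theta_2)}$ with integers $(p,q)\ne(0,0)$. The polynomial $P(t)=p(t-\sigma)^2+q(t-\tau)^2$ is nonconstant, because $p+q=0$ implies $P'=2p(\tau-\sigma)\ne0$.

Remove an arbitrarily short interval around the zero of $P'$, if there is one. On the remaining intervals, substitute $P(t)$ for $t$ and apply the Riemann–Lebesgue lemma. Convergence is uniform because the integrals are equi-Lipschitz in $(a,b)$. ∎

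Fix an absolutely continuous $\bar x:[0,T]\to\mathbb R^n$. A *history* is a bounded continuous $\phi:(-\infty,0]\to\mathbb R^n$ with $\phi(0)=\bar x(0)$. By restriction, it is an initial condition for any delay. For $\tau\ge T$ and a bounded measurable input $\bar u$, define the defect
$$d(\tau,\phi,\bar u)=\max_{0\le t\le T}\Big|\bar x(t)-\bar x(0)-\int_0^tF\big(\bar x(s),\phi(s-\tau),\bar u(s)\big)\,ds\Big|.$$

The next lemma replaces the controller by one open-loop input that is common to all delays.

**Lemma 11.** *Fix a controller and $M\ge\|\bar x\|$. There are constants $U,K>0$ and, for each history with $\|\phi\|\le M$, an input $\bar u_\phi$ with $\|\bar u_\phi\|\le U$, such that the following holds for every $\tau\ge T$. The solution $(x,z)$ of $\Sigma_\tau$ from $(\phi,0)$ satisfies*
$$|x(t)-\bar x(t)|\le K\,d(\tau,\phi,\bar u_\phi)$$
*for every $t\le T$ such that $|(x,z)|\le M$ on $[0,t]$.*

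**Proof.** Extend $\bar x$ to negative times by $\phi$. Let $\pi$ be the projection onto the closed ball of radius $M$, and define
$$\dot{\bar z}(t)=\gamma(t,\bar x_t,\pi\circ\bar z_t),\qquad\bar z_0=0,\qquad\bar u_\phi(t)=\kappa(t,\bar x_t,\pi\circ\bar z_t).\tag{10}$$
By Assumption 1, $\bar z$ exists on $[0,T]$ and $\bar u_\phi$ has a bound independent of $\phi$.

Let $E(t)=\max_{[0,t]}(|x-\bar x|+|z-\bar z|)$. While $|(x,z)|\le M$, we have $z_t=\pi\circ z_t$, so $|u-\bar u_\phi|$ and $|\dot z-\dot{\bar z}|$ are bounded by a constant times $E$. Also $x(t-\tau)=\phi(t-\tau)$ for $t\le T$. Subtracting the integral equations gives
$$E(t)\le d(\tau,\phi,\bar u_\phi)+L\int_0^tE(s)\,ds,$$
with $L$ independent of $\phi$ and $\tau$. Gronwall's lemma gives the claim with $K=e^{LT}$. ∎

The central step is the following. The order of the quantifiers matters: the history is chosen before the input.

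**Lemma 12.** *Let $\bar x$ solve (9) on $[0,T]$, let $S\subset(T,\infty)$ be uncountable, and let $U,\varepsilon>0$. There is a history with $\|\phi\|\le\max\{r,|\bar x(0)|\}$ such that, for every measurable $\bar u$ with $\|\bar u\|\le U$, some $\tau\in S$ satisfies $d(\tau,\phi,\bar u)\le\varepsilon$.*

**Proof.** Regard $\Phi=(f,G)$ as an $n\times(1+m)$ matrix and $\hat u=(1,\bar u)$ as a column, so that $F=\Phi\hat u$. Let $B\ge1$ bound $|\Phi(\bar x(t),v)|$ for $t\in[0,T]$ and $|v|\le r$. Then $|\dot{\bar x}|\le B$ almost everywhere. Fix $0<\eta<1/4$. Below, $C$ denotes constants depending only on $n,B,U,T$.

*Step 1: periodic profiles.* Divide $[0,T]$ into intervals $I_i=[t_{i-1},t_i]$ of equal length $\ell\le\eta$, so short that
$$|\Phi(\bar x(t),v)-\Phi(\bar x(t_i),v)|\le\eta\qquad(t\in I_i,\ |v|\le r).\tag{11}$$
Put $\Delta_i=\bar x(t_i)-\bar x(t_{i-1})$. Averaging (9) over $I_i$ shows that $(\Delta_i/\ell,0)$ is within $\eta$ of a convex combination of finitely many values $\Phi(\bar x(t_i),v)$ with $|v|\le r$.

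Let $\psi_i$ be a continuous $2\pi$-periodic function, with $|\psi_i|\le r$, that dwells at these points $v$ in the corresponding proportions and moves between them quickly. Put $\Phi_i(\theta)=\Phi(\bar x(t_i),\psi_i(\theta))$. If the transitions are short enough, its mean satisfies
$$|\bar\Phi_i-(\Delta_i/\ell,0)|\le2\eta.\tag{12}$$

*Step 2: the history.* The set $S$ has an accumulation point $\tau_0>T$. Take $0<\delta<\min\{\eta\ell,\tau_0-T\}$ and $J\ge\eta^{-2}$ distinct delays $\tau_1,\dots,\tau_J\in S$ within $\delta$ of $\tau_0$. For $\lambda>0$, set
$$\phi(s)=\psi_i(\lambda s^2)\qquad\text{when }s+\tau_0\in[t_{i-1}+\delta,\,t_i-\delta].$$
Extend $\phi$ continuously to $(-\infty,T-\tau_0+\delta]$ with $|\phi|\le r$, and then linearly to the value $\bar x(0)$ at zero.

For every $j$, we have $|\phi(t-\tau_j)|\le r$ on $[0,T]$. Moreover, $\phi(t-\tau_j)=\psi_i(\lambda(t-\tau_j)^2)$ on $I_i$, outside a set of length at most $4\delta\le4\eta\ell$. Put
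$$A_{ij}(t)=\Phi_i(\lambda(t-\tau_j)^2)-\bar\Phi_i.$$
Then (11) and (12) give
$$\Big|\Delta_i-\int_{I_i}F(\bar x(t),\phi(t-\tau_j),\bar u(t))\,dt\Big|\le C\eta\ell+\Big|\int_{I_i}A_{ij}\hat u\,dt\Big|.\tag{13}$$

*Step 3: almost orthogonality.* Fix $i$ and a row index. The corresponding rows of $A_{i1},\dots,A_{iJ}$ have squared $L^2(I_i)$ norms at most $4B^2\ell$. Since $\Phi_i-\bar\Phi_i$ has mean zero, Lemma 10 shows that their pairwise inner products tend to zero as $\lambda\to\infty$.

Fix $\lambda$ so large that all these finitely many Gram matrices have operator norm at most $5B^2\ell$. This fixes $\phi$, independently of $\bar u$. The Gram bound, summed over the rows, yields
$$\sum_{j=1}^J\Big|\int_{I_i}A_{ij}\hat u\,dt\Big|^2\le5nB^2\ell\int_{I_i}|\hat u|^2dt\le C\ell^2.$$
By the Cauchy–Schwarz inequality, the average over $j$ of the last term in (13) is at most $C\ell/\sqrt J\le C\eta\ell$.

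Now sum (13) over $i$. An incomplete last interval adds at most $C\ell\le C\eta$ to the defect. Therefore
$$\frac1J\sum_{j=1}^Jd(\tau_j,\phi,\bar u)\le C\eta.$$
Choosing $\eta$ with $C\eta\le\varepsilon$ completes the proof. ∎

**Proof of Theorem 8.** Suppose that $\Sigma_\tau$ is RFC for uncountably many delays. Uncountably many of them exceed some $a>0$. By a time shift, (9) has an unbounded solution $\bar x$ on $[0,T^*)$ with $T^*\le a$. Put $\rho=\max\{r,|\bar x(0)|\}$.

For each of these delays, some integer $M\ge\rho$ bounds, on $[0,a]$, all solutions with initial norm at most $\rho$. Hence one $M$ works for an uncountable set $S\subset(a,\infty)$.

Choose $T<T^*$ with $|\bar x(T)|\ge M+2$. Take $U,K$ from Lemma 11, applied with the bound $\max_{[0,T]}|\bar x|$. Take $\phi$ from Lemma 12 with $\varepsilon=1/K$. For the input $\bar u_\phi$, some $\tau\in S$ has defect at most $1/K$. The corresponding solution satisfies $|x(T)-\bar x(T)|\le1$, so $|x(T)|\ge M+1$, a contradiction. ∎

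### 4.2 Remaining Proofs for the Example

**Proof of Theorem 3c).** For (3), $(f,G)(x,\pm1)=(-x+x^3,\pm1)$. Thus every solution of $\dot{\bar x}=-\bar x+\bar x^3$ solves (9) with $r=1$, and Theorem 8 applies. ∎

**Proof of Theorem 3d).** Take a sequence of functionals $N_2\equiv2,N_3,N_4,\dots$ consisting of the constants $2$ and $-2$ and the functionals
$$\phi\mapsto\operatorname{sat}_2\big(3\operatorname{sat}_1(\phi(0))\,\phi(-\sigma)\big),\qquad\sigma\in D,$$
each repeated infinitely often. Put $N(\phi)=2$ for $|\phi(0)|\le2$. For $|\phi(0)|=i+\theta$, with $i\ge2$ an integer and $0\le\theta\le1$, put
$$N(\phi)=(1-\theta)N_i(\phi)+\theta N_{i+1}(\phi).$$
By Lemma 5, $u=-|x|^3N(x_t)$ achieves GAS for every delay.

Let $\tau\in D$. At infinitely many integer levels of $|x|$, we have $N=\operatorname{sat}_2(3y)$ in (5). There $q=1+y^4$ if $|y|\le2/3$, and (8) applies otherwise. These levels are barriers at all times for all solutions. Hence $\Sigma_\tau$ is RFC, and therefore UGAS.

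Let $\tau\notin D$. Choose $\xi>3$ so large that the solution of
$$\dot{\bar x}=-\bar x+\bar x^3/8,\qquad\bar x(0)=\xi,$$
escapes at a time $T^*<\tau/2$. Let $\chi:(-\infty,0]\to[0,1]$ be continuous, with $\chi(0)=0$ and $\chi=1$ on $(-\infty,-\tau/2]$. The histories
$$\phi_\lambda(s)=\chi(s)\cos(\lambda s^2)+(1-\chi(s))\xi$$
have norm $\xi$.

Suppose that their solutions were bounded by some $M\ge\xi$ on $[0,\tau]$. Choose $T<T^*$ with $\bar x(T)=M+2$, and apply Lemma 11 with the bound $M+2$. The input (10) is the sum of a function independent of $\lambda$ and finitely many terms $c_\sigma(t,\lambda(t-\sigma)^2)$, $\sigma\in D$. Each $c_\sigma$ is continuous, periodic in its second argument and independent of $\lambda$.

On $[0,T]$ we have $v(t)=\cos(\lambda(t-\tau)^2)$. The means of $\cos\theta$ and of $\cos^4\theta-3\cos^2\theta+1$ are $0$ and $-1/8$. Since each $\sigma$ differs from $\tau$, Lemma 10 shows that the defect tends to zero as $\lambda\to\infty$. Then $x(T)\to M+2$, a contradiction. Thus $\Sigma_\tau$ is neither RFC nor UGAS. ∎

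**Proof of Corollary 4.** GAS follows from Theorem 3b), because $\zeta$ is the output of a stable linear filter driven by $x^2$.

Suppose that a static controller achieves UGA for uncountably many delays, which may be assumed to exceed some $a>0$. Inclusion (9), with $r=1$, has the solution
$$\dot{\bar x}=-\bar x+\bar x^3,\qquad\dot{\bar\zeta}=-\bar\zeta+\bar x^2,\qquad(\bar x,\bar\zeta)(0)=(\xi,0).$$
Choose $\xi>1$ so that it escapes at a time $T^*\le a$. Then $\bar\zeta(t)\ge e^{-a}\log(\bar x(t)/\xi)\to\infty$ as $t\to T^*$.

For an uncountable set $S$ of these delays and one integer $T_1\ge a$, all solutions with initial norm at most $\xi$ satisfy $|\zeta(T_1)|\le1$. Choose $T<T^*$ with $\bar\zeta(T)>e^{T_1}+1$. Apply Lemma 11 with $M=1+\max_{[0,T]}|(\bar x,\bar\zeta)|$, and Lemma 12 with $\varepsilon=1/(2K)$.

For some $\tau\in S$, the solution stays within $1/2$ of $(\bar x,\bar\zeta)$ while its norm is at most $M$. As there is no controller state, this holds on all of $[0,T]$. Since $\dot\zeta\ge-\zeta$, we obtain $\zeta(T_1)\ge e^{-T_1}\zeta(T)>1$, a contradiction. ∎

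**Remark 13.** The Lipschitz condition on the controller cannot simply be dropped. The continuous functional
$$N(\phi)=\operatorname{sat}_2\big(3\operatorname{sat}_1(\phi(0))\,\phi(-h|\sin\phi(0)|)\big)$$
produces arbitrarily large barriers in (5) for every $\tau\le h$.

Such feedback relies on exact measurements. Suppose that (9) escapes. Let the controller be *any* causal map from the measured signal $x+e$ to a measurable input, bounded on bounded sets over compact time intervals. Let $\bar u$ be its response to $\bar x$ extended by $\phi$, and apply $\bar u$ to the plant in open loop. By Lemma 12 and Gronwall's lemma, $\phi$ and $\tau\in S$ can be chosen so that $x$ stays as close to $\bar x$ as desired on $[0,T]$. With $e=\bar x-x$, this is a closed-loop solution. The proof of Theorem 8 then shows that, for any positive bound on $|e|$, reachability sets are bounded for at most countably many delays.

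### 4.3 Scalar Plants

For scalar plants, the condition of Theorem 8 is exact.

**Theorem 14.** *For a plant (1) with $n=1$, these three conditions are equivalent.*

a) *Some controller makes $\Sigma_\tau$ RFC for uncountably many delays.*

b) *Inclusion (9) does not escape.*

c) *Some smooth feedback $u=k(x(t))$ makes $\Sigma_\tau$ RFC for every delay.*

**Proof.** The implication c) ⇒ a) is trivial, and a) ⇒ b) is Theorem 8.

b) ⇒ c). For each positive integer $r$, define
$$H_r(x)=\max\big(\{0\}\cup\{p:(p,0)\in\mathcal K_r(x)\}\big).$$
This function is nonnegative, locally bounded and upper semicontinuous. Since $\mathcal K_r(x)$ is compact and convex, the minimax theorem gives
$$\inf_u\max_{|v|\le r}F(x,v,u)=\sup_{(p,g)\in\mathcal K_r(x)}\inf_u\,(p+gu)\le H_r(x).\tag{14}$$

We claim that $\int_a^\infty dx/H_r(x)=\infty$ for every $a$, where $1/0=\infty$. Otherwise $H_r>0$ almost everywhere on $[a,\infty)$, and $t(x)=\int_a^xds/H_r(s)$ is an absolutely continuous increasing bijection onto a bounded interval. Its inverse $\bar x$ is locally Lipschitz. Because $t(\cdot)$ maps null sets to null sets, $\dot{\bar x}=H_r(\bar x)>0$ almost everywhere. Hence $\bar x$ is an escaping solution of (9), contrary to b).

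On compact intervals, $H_r$ is a decreasing limit of continuous functions strictly above it. By monotone convergence, there are disjoint intervals $[a_r,b_r]\subset[r,\infty)$ and continuous functions $\omega_r>H_r$ on them such that
$$\int_{a_r}^{b_r}\frac{dx}{\omega_r(x)}>1.$$
By (14), the inequality $\max_{|v|\le r}F(x,v,u)<\omega_r(x)$ has a solution $u$ at each $x\in[a_r,b_r]$. This condition is open in $x$ and convex in $u$. A partition of unity therefore gives a smooth $k$ satisfying it on all these intervals. Define $k$ on the negative half-line by the same construction applied to $-x$.

If the initial condition has norm at most $r$, then $|v|\le r$ up to time $\tau$. During this period, crossing $[a_r,b_r]$ upwards takes more than one unit of time. Thus $x\le b_r$ on $[0,\min\{1,\tau\}]$, and a lower bound follows in the same way. Iterating over intervals of this length proves RFC. ∎

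## 5 Conclusions

It was shown that nonuniform stability can be the best outcome available when a constant state delay is unknown. The example plant is exponentially stabilizable for each known delay, and one memoryless feedback stabilizes it for all delays. Yet no controller that is Lipschitz on bounded sets bounds its reachability sets for uncountably many delays, and every bounded countable set of delays is attained. For scalar control-affine plants with one delay, either a memoryless feedback achieves RFC for all delays, or no such controller achieves it for more than countably many. A corresponding characterization in higher dimensions is left open.
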